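# What a nonlinear ansatz gains in a nonsmooth Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** Kummer's Newton method and its globalization by path search admit nonlinear, multivalued derivatives. We ask whether this freedom enlarges the class of Lipschitz equations that can be solved locally, when one positively homogeneous derivative has to serve all right-hand sides. In part one we define a contraction ratio for such derivatives. In part two we show that in $\mathbb R^n$ a ratio of at most $q<1$ at all points forces a ratio of at most $2q/(1-q)$ for Newton's method with essential limits of Jacobians. This bound is sharp. In particular, the B-differential gives superlinear convergence at all points whenever any such derivative has ratio zero at all points. In part three we construct an equation in $\ell_2$ for which a nonlinear ansatz works at all points and no linear ansatz does. For bi-Lipschitz homeomorphisms of separable reflexive spaces an explicit linear iteration remains available, and we show that this fails without reflexivity.

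**Keywords** Nonsmooth equations · Newton's method · Generalized derivative · B-differential · Path search

## 1 Introduction

In Kummer's approach to nonsmooth equations (Kummer 1988, 1992; Klatte and Kummer 2002, Chap. 10), the derivative of a locally Lipschitz function $h$ is replaced by a multifunction $G(x,u)$ that need not be linear in $u$. Bütikofer (2008) globalizes this method by a path search. To construct his paths he asks that $G$ be positively homogeneous in $u$.

In these works $G$ is given. We regard $h$ as given and $G$ as free. *Are there equations that some nonlinear, multivalued $G$ solves, although no linear one does?*

Two conventions make the question meaningful. First, a derivative can be tailored to a known solution (see Chen et al. 2000), so we require one $G$ to serve the equations $h(x)=h(x^*)$ for all, or almost all, $x^*$. Second, we keep positive homogeneity, because the choice $G(x,u)=h(x+u)-h(x)$ merely restates the equation. We assume no continuity, boundedness, measurability or approximation property of $G$. Our hypotheses concern only the existence and the accuracy of its Newton steps.

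The terms are fixed in Sect. 1.1. In Sects. 2.1 and 2.2 we prove that in $\mathbb R^n$ the answer is negative for superlinear convergence, and we determine the largest possible gain over Jacobians for linear convergence. Consequences for the path search follow in Sect. 2.3. Sect. 3.1 treats bi-Lipschitz homeomorphisms of Banach spaces, with an application to complementarity problems in $L^p$. In Sect. 3.2 we show that the answer is positive in Hilbert space. Earlier work is compared with ours in Sect. 4.

### 1.1 Newton schemes

Let $X,Y$ be real Banach spaces, $U\subset X$ open and $h:U\to Y$ locally Lipschitz. Closed unit balls are denoted by $\mathbb B$. We consider multifunctions $G:U\times X\rightrightarrows Y$ with

$$G(x,u)\neq\emptyset,\qquad G(x,0)=\{0\}\qquad\forall x\in U,\ u\in X. \tag{1}$$

We call $G$ a *scheme* if also $G(x,tu)=tG(x,u)$ for all $t>0$. A scheme is *linear* if $G(x,u)=\{Au\mid A\in\mathcal A(x)\}$ for sets $\mathcal A(x)$ of linear operators.

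For an iterate $x\in U$ and a target $x^*\in U$ we write

$$d=x^*-x,\qquad r=h(x^*)-h(x).$$

Kummer's Newton steps with accuracy parameter $\alpha$ form the set

$$S_\alpha(x,x^*)=\{u\in X\mid \|v-r\|\le\alpha\|r\|\text{ for some }v\in G(x,u)\}.$$

**Definition 1** (Ratio) The *ratio* $\rho_G(x^*)\in[0,\infty]$ is the infimum of all $\epsilon>0$ with the following property: for every sufficiently small $\alpha>0$ there is $\delta>0$ such that

$$\emptyset\neq S_\alpha(x,x^*)\subset d+\epsilon\|d\|\mathbb B\qquad\text{whenever }0<\|d\|<\delta. \tag{2}$$

Thus $\rho_G(x^*)<1$ gives local linear convergence, the process being stopped if it reaches $x^*$. The case $\rho_G(x^*)=0$ is feasibility in the sense of Bütikofer (2008, Definition 1), with the extra demand that $\alpha$ may be taken arbitrarily small. It gives superlinear convergence as $\alpha\downarrow0$. The extra demand is automatic when exact steps exist. It also follows from Kummer's two conditions at $x^*$, which require, for some $c>0$, all $u$ and all $x$ near $x^*$,

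$$\|v\|\ge c\|u\|\qquad\forall v\in G(x,u), \tag{CI}$$

$$G(x,u)-r\subset G(x,u-d)+o(d)\mathbb B. \tag{CA}$$

The next lemma proves this, and it brings inhomogeneous derivatives with (CA) and (CI) within our scope.

**Lemma 1** (Homogenization) *Let $G$ fulfil (1). Put $\tilde G(x,0)=\{0\}$ and $\tilde G(x,u)=\bigcup_{t\ge1/\|u\|}t^{-1}G(x,tu)$ for $u\ne0$. Then $\tilde G$ is a scheme, and $\tilde G=G$ if $G$ is a scheme. If $G$ fulfils (CA) and (CI) at $x^*$, then $\rho_{\tilde G}(x^*)=0$, and $\|r\|\ge\frac c2\|d\|$ for $x$ near $x^*$.*

*Proof* The first two assertions are immediate. Let $L$ be a Lipschitz rank of $h$ near $x^*$, let $d\neq 0$ be small, and write $o(d)=e\|d\|$. Applying (CA) $m$ times gives

$$G(x,u)-mr\subset G(x,u-md)+me\|d\|\mathbb B. \tag{3}$$

With $u=md$ we get $m^{-1}G(x,md)\subset r+e\|d\|\mathbb B$. Hence $\|r\|\ge(c-e)\|d\|$ by (CI). Taking $m\ge1/\|d\|$, we see that $d$ is a step of $\tilde G$ as soon as $e\le\alpha(c-e)$.

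Now let $u$ be any step of $\tilde G$ with $\alpha<1$. Then $u\ne0$, and there are $t\ge1/\|u\|$ and $v\in G(x,tu)$ with $\|v-tr\|\le\alpha t\|r\|$. By (CI), $c\le\|v\|\le2tL\|d\|$. With $m=\lfloor t\rfloor$, (3) and (CI) give

$$c\|tu-md\|\le\|v-mr\|+te\|d\|\le\big((\alpha t+1)L+te\big)\|d\|.$$

Therefore

$$\frac{\|u-d\|}{\|d\|}\le\frac{\alpha L+e}{c}+\Big(1+\frac Lc\Big)\frac{2L\|d\|}{c},$$

and the right-hand side tends to $\alpha L/c$ as $d\to0$. □

We shall use a countable family $\mathcal E$ of subsets of $U$. For rational $\epsilon\in(0,1)$ and integers $i,k\ge1$, let $E(\epsilon,i,k)$ be the set of all $x^*$ such that

$$S_{1/(2i)}(x,x^*)\ne\emptyset\quad\text{and}\quad S_{1/i}(x,x^*)\subset d+\epsilon\|d\|\mathbb B\qquad\text{whenever }0<\|d\|<1/k.$$

If $\rho_G(x^*)<\epsilon$, then for every large $i$ there is $k$ with $x^*\in E(\epsilon,i,k)$.

## 2 Equations in finite dimension

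In this section $X$ and $Y$ are copies of $\mathbb R^n$ with arbitrary norms, and $G$ is a scheme.

### 2.1 Auxiliary results

The B-differential $\partial_Bh(x)$ consists of all limits of Jacobians $Dh(x_m)$ with $x_m\to x$. We need a version that ignores null sets.

**Definition 2** (Essential B-differential) A matrix $A$ belongs to $\partial_eh(x)$ if, for every $\epsilon>0$, the set $\{z\mid\|z-x\|<\epsilon,\ \|Dh(z)-A\|<\epsilon\}$ has positive measure. We write $\rho_e$ for the ratio of the linear scheme $\partial_eh(x)u$.

The graph of $\partial_eh$ is the support of the image of Lebesgue measure under $z\mapsto(z,Dh(z))$. So $\partial_eh$ has closed graph and nonempty, locally bounded values. Every $A\in\partial_eh(x)$ is a limit of Jacobians $Dh(x_m)$ with $x_m\to x$ outside any prescribed null set.

We call $x_0$ *typical* if $h$ and all functions $\operatorname{dist}(\cdot,E)$ with $\emptyset\ne E\in\mathcal E$ are differentiable at $x_0$. By Rademacher's theorem almost every point is typical, whether or not the sets $E$ are measurable.

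The following lemma exchanges the roles of iterate and target. Convergence *towards* a typical point controls the steps taken *from* it.

**Lemma 2** (Typical points) *Let $x_0$ be typical, $\rho_G(x_0)<1$ and $A=Dh(x_0)$. Then:*

(i) *$A$ is invertible.*

(ii) *The range of $G(x_0,\cdot)$ is dense in $Y$.*

(iii) *For every $q'>\rho_G(x_0)$ there is a neighborhood of $x_0$ in which*

$$\|u-A^{-1}v\|\le q'\|A^{-1}v\|\qquad\forall u\in X,\ v\in G(x,u)\setminus\{0\}.$$

*Proof* Choose a rational $\epsilon$ with $\rho_G(x_0)<\epsilon<\min\{q',1\}$ and a set $E=E(\epsilon,i,k)$ containing $x_0$. Here $\alpha=1/i$ can be arbitrarily small. Since $\operatorname{dist}(\cdot,E)$ is differentiable and minimal at $x_0$, we have $\operatorname{dist}(z,E)=o(z-x_0)$.

Given $x_m\to x_0$ and $w\ne0$, put $t_m=\|x_m-x_0\|+1/m$. We can then choose $z_m\in E$ with

$$\frac{z_m-x_m}{t_m}\to w,\qquad\text{and hence}\qquad \frac{r_m}{t_m}\to Aw,\quad r_m:=h(z_m)-h(x_m). \tag{4}$$

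(i) Suppose $Aw=0$ with $w\neq0$, and use (4) with $x_m=x_0$. For large $m$ we have $r_m\neq0$, since otherwise $0\in S_\alpha(x_0,z_m)$, contrary to $\epsilon<1$. Pass to a subsequence along which $r_m/\|r_m\|$ converges.

For one large index $l$, homogeneity and $S_{\alpha/2}(x_0,z_l)\neq\emptyset$ give $u$ and $v\in G(x_0,u)$ with $v$ within $\alpha/2$ of $r_l/\|r_l\|$. Then $\|r_m\|u\in S_\alpha(x_0,z_m)$ for all large $m$, so

$$\big\|\,\|r_m\|u-(z_m-x_0)\big\|\le\epsilon\|z_m-x_0\|.$$

Dividing by $t_m$ yields the contradiction $\|w\|\le\epsilon\|w\|$.

(ii) Use (4) with $x_m=x_0$ and any $w\neq0$. The range is a cone, and it contains a point within $\frac\alpha2\|r_m\|$ of $r_m$. So its distance from $Aw$ is at most $\frac\alpha2\|Aw\|$. Now let $\alpha\downarrow0$ and use (i).

(iii) Otherwise there are $x_m\to x_0$ and $v_m\in G(x_m,u_m)$ such that $w_m=A^{-1}v_m$ satisfies $\|w_m\|=1$ and $\|u_m-w_m\|>q'$. We may assume $w_m\to w$. Take $z_m$ as in (4). Both $v_m$ and $r_m/t_m$ tend to $Aw\neq0$, so $t_mu_m\in S_\alpha(x_m,z_m)$ for large $m$. This gives $\limsup\|u_m-w\|\le\epsilon<q'$, a contradiction. □

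### 2.2 Comparison with the B-differential

**Theorem 1** (Comparison of ratios) *Let $\rho_G\le q<1$ almost everywhere in $U$, and let $x^*$ be any point with $\rho_G(x^*)<1$. Then all matrices in $\partial_eh(x)$ are invertible for $x\ne x^*$ near $x^*$, and*

$$\rho_e(x^*)\le\frac{\rho_G(x^*)+q}{1-q}. \tag{5}$$

*In particular, if $\rho_G\le q<\frac13$ everywhere, then Newton's method with $\partial_eh$ converges locally at every point.*

*Proof* Fix $p$ with $\rho_G(x^*)<p<1$ and put $\kappa=(p+q)/(1-q)$. Choose $\alpha\in(0,1)$ and $\delta$ such that (2) holds with $\epsilon=p$. On $\Omega=\{x\in U\mid0<\|d\|<\delta\}$ we have $r\ne0$, because $0$ is not a step.

First let $x\in\Omega$ be typical with $\rho_G(x)\le q$, and put $A=Dh(x)$. Consider $v\in G(x,u)$ with $\|v-r\|\le\alpha\|r\|$, and put $w=A^{-1}v$. Then $v\ne0$. From (2) we get $\|u-d\|\le p\|d\|$, and Lemma 2(iii) at $x_0=x$ gives $\|u-w\|\le q\|w\|$. Hence

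$$\|w-d\|\le p\|d\|+q\|w\|\le(p+q)\|d\|+q\|w-d\|. \tag{6}$$

By Lemma 2(ii) these $v$ are dense in $r+\alpha\|r\|\mathbb B$. Therefore

$$\big\|A^{-1}(r+\alpha\|r\|b)-d\big\|\le\kappa\|d\|\qquad\forall b\in\mathbb B. \tag{7}$$

Comparing $b$ and $-b$, we obtain

$$\|A^{-1}\|\le\frac{\kappa\|d\|}{\alpha\|r\|}. \tag{8}$$

Now let $x\in\Omega$ and $A\in\partial_eh(x)$ be arbitrary. Then $A$ is a limit of Jacobians at points $x_m\to x$ of the kind just treated. By (8) their inverses are bounded. So $A$ is invertible and satisfies (7) and (8). Steps of $\partial_eh$ therefore exist for every accuracy parameter, and (7) gives $\rho_e(x^*)\le\kappa$. Finally let $p\downarrow\rho_G(x^*)$. □

*Remark 1* For $q=0$ we have $\kappa=p$. The linear scheme then inherits the constants $\epsilon$, $\alpha$ and $\delta$ in (2) without loss.

**Corollary 1** (The B-differential suffices)

(i) *If some scheme has ratio zero at every point of $U$, then so does the linear scheme $\partial_Bh(x)u$.*

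(ii) *If some multifunction with (1) fulfils (CA) and (CI) at every point of $U$, then so does $\partial_Bh(x)u$.*

*Proof* (i) Theorem 1 gives $\rho_e=0$ on $U$. Since $\partial_eh$ is locally bounded, it follows at every $x^*$ that

$$\sup_{A\in\partial_eh(x)}\|r-Ad\|=o(d). \tag{9}$$

Let $h$ be differentiable at $x^*$, fix $u$, and choose $A_m\in\partial_eh(x^*+u/m)$. By (9), $A_mu\to Dh(x^*)u$. Hence $Dh(x^*)u\in\partial_eh(x^*)u$. Since $\partial_eh$ is locally bounded with closed graph, we conclude that $\partial_Bh(x)u=\partial_eh(x)u$ for all $x$ and $u$. So the two schemes coincide.

(ii) By Lemma 1, part (i) applies. For the linear scheme $\partial_eh$, (9) implies (CA). By (8) and $\|r\|\ge\frac c2\|d\|$, the inverses are uniformly bounded for $x\neq x^*$ near $x^*$. The bound extends to $x=x^*$ by taking limits. This is (CI). □

**Examples**

(i) (Sharpness) Let $q\in(0,1)$. Take a measurable $M\subset\mathbb R$ such that both $M$ and its complement meet every interval in positive measure, and put

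$$h(x)=\int_0^x\big(1-q+2q\,\mathbf 1_M(t)\big)\,dt.$$

All difference quotients lie in $[1-q,1+q]$. So $G(x,u)=\{u\}$ has $\rho_G\le q$ everywhere.

On the other hand, $\partial_eh(x)=\{1-q,1+q\}$ for all $x$. At a density point $x^*$ of $M$ we have $r/d\to1+q$. The exact step with slope $1-q$ therefore has relative error tending to $2q/(1-q)$. Thus (5) holds with equality, and the threshold $\frac13$ cannot be improved. No choice of derivative at the kinks helps, since $h'(x)=1-q$ on a dense set.

(ii) (The exceptional set must be null) Restrict the same $h$ to $U=(0,1)$. By Lusin's theorem there is a compact $K\subset U$, of measure as close to one as we like, on which $h'$ exists and is continuous. Let $\pi(x)$ be a point of $K$ nearest to $x$. The scheme $G(x,u)=\{h'(\pi(x))u\}$ has ratio zero on $K$, although $\rho_e>0$ almost everywhere.

### 2.3 Consequences for the path search

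At an iterate $x$ with $h(x)\ne0$, the algorithm of Bütikofer (2008) needs a continuous path $p:[0,\bar\tau]\to X$ with $p(0)=x$, locally Lipschitz on $[0,\bar\tau)$, such that

$$\|h(x)+v_\tau\|\le(1-\tau)\|h(x)\|\quad\text{for some }v_\tau\in G(x,p(\tau)-x),\qquad 0\le\tau\le\bar\tau. \tag{10}$$

It then backtracks along $p$, with an Armijo constant $\gamma\in(0,1)$. To make the backtracking finite and to analyze limit points, that paper imposes two approximation conditions, numbered (7) and (8) there. Local convergence alone yields an estimate of this kind almost everywhere.

**Corollary 2** (Descent almost everywhere) *Let $\rho_G=0$ almost everywhere. Then almost every $x_0$ has the following properties.*

(i) *$h$ is strictly differentiable at $x_0$, $A=Dh(x_0)$ is invertible, and $G(x_0,u)\subset\{0,Au\}$ for all $u$.*

(ii) *For every $\epsilon>0$ we have $\|h(x+u)-h(x)-v\|\le\epsilon\|u\|$ whenever $x$ and $x+u$ are close enough to $x_0$ and $0\ne v\in G(x,u)$.*

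(iii) *If $h(x_0)\neq0$, then paths with (10) exist at $x_0$ for every $\bar\tau\in(0,1)$. Each such path satisfies $\|h(p(\tau))\|\le(1-\gamma\tau)\|h(x_0)\|$ for small $\tau$.*

*Proof* Let $x_0$ be typical with $\rho_G(x_0)=0$. Lemma 2 gives the invertibility and the inclusion in (i). For every $\epsilon>0$ it also gives a ball about $x_0$ in which

$$\|v-Au\|\le\epsilon\|u\|\qquad\forall v\in G(x,u)\setminus\{0\}. \tag{11}$$

At almost every $x$ in this ball, Lemma 2 shows that $Dh(x)u\in G(x,u)$ for a dense set of $u$. So $\|Dh(x)-A\|\le\epsilon$ almost everywhere there, and $h-A$ has Lipschitz rank $\epsilon$ on the ball. This proves (i) and, with (11), also (ii).

For (iii), Lemma 2(ii) provides $v\in G(x_0,u)$ with $\|h(x_0)+v\|\le(1-\bar\tau)\|h(x_0)\|$. By convexity of the norm, $p(\tau)=x_0+(\tau/\bar\tau)u$ satisfies (10). On any path with (10) we have $v_\tau\ne0$ for $\tau>0$. So (ii) gives $\|h(p(\tau))\|\le(1-\tau)\|h(x_0)\|+o(\tau)$. □

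The corollary confines premature termination to a null set of points. It does not say that the iterates avoid this set.

## 3 Equations in Banach spaces

### 3.1 Generic differentiability and explicit iterations

Throughout Sect. 3.1, $h$ is a bijection of $U$ onto an open set $V\subset Y$, and both $h$ and $g=h^{-1}$ have Lipschitz rank $L$. We put

$$\Delta_t(y,b)=\frac{g(y+tb)-g(y)}{t}.$$

Given a scheme $G$, we call $x_0$ *generic* if it lies on the boundary of none of the sets $\operatorname{cl}E$, $E\in\mathcal E$. The other points form a meagre set.

**Lemma 3** (Generic points) *Let $x_0$ be generic and $\rho_G(x_0)<\epsilon<1$ with $\epsilon$ rational. For arbitrarily small $\alpha>0$ there is an open ball $V_0\subset V$ about $h(x_0)$ with the following property. For all $y\in V_0$ and $b\ne0$ there are $u$ and $v\in G(g(y),u)$ with $\|v-b\|<\alpha\|b\|$, and every such pair satisfies*

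$$\|u-\Delta_t(y,b)\|\le\epsilon\|\Delta_t(y,b)\|\qquad\text{for all }t>0\text{ with }y+tb\in V_0. \tag{12}$$

*Proof* Let $x_0\in E=E(\epsilon,i,k)$ and $\alpha=1/i$. Then $x_0$ is interior to $\operatorname{cl}E$. Choose $V_0$ so that $g(V_0)$ lies in $\operatorname{cl}E$ and has diameter less than $1/k$.

Given $y,b,t$ as in (12), take $z_m\in E$ with $z_m\to g(y+tb)$. Then $(h(z_m)-y)/t\to b$. For large $m$, an element of $S_{\alpha/2}(g(y),z_m)$, divided by $t$, provides a pair $(u,v)$ as required. Conversely, every such pair has $tu\in S_\alpha(g(y),z_m)$ for large $m$, and (12) follows in the limit. □

**Theorem 2** (Generic differentiability) *For every scheme $G$ there is a meagre set outside which $\rho_G(x_0)=0$ implies that $h$ is strictly Fréchet differentiable at $x_0$ and that $G(x_0,u)\subset\{0,Dh(x_0)u\}$ for all $u$.*

*Proof* Let $x_0$ be generic with $\rho_G(x_0)=0$, and put $y_0=h(x_0)$. Fix a rational $\epsilon\in(0,1)$, and let $2s$ be the radius of the ball $V_0$. Let $\|y-y_0\|<\epsilon s$, $\|b\|=1$ and $0<t\le s$. One $u$ satisfies (12) for both $t$ and $s$. Together with the Lipschitz property of $g$, this gives

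$$\|\Delta_t(y,b)-\Delta_s(y,b)\|\le2\epsilon L,\qquad\|\Delta_s(y,b)-\Delta_s(y_0,b)\|\le2\epsilon L.$$

By the Cauchy criterion, $\Delta_t(y,b)$ has a limit $Bb$ as $y\to y_0$ and $t\downarrow0$, uniformly for $\|b\|=1$.

The map $B$ is positively homogeneous. It is additive because $\Delta_t(y,b+b')=\Delta_t(y+tb',b)+\Delta_t(y,b')$. Moreover $L^{-1}\|b\|\le\|Bb\|\le L\|b\|$. So $B$ is the strict derivative of $g$ at $y_0$, and its range is closed. The range is also dense, since $B\big((h(x_0+tu)-y_0)/t\big)\to u$ for every $u$. Hence $h$ has the strict derivative $B^{-1}$ at $x_0$.

Finally let $0\ne v\in G(x_0,u)$. Then (12) with $y=y_0$ and $b=v$ gives $\|u-Bv\|\le\epsilon\|Bv\|$ for every $\epsilon$. □

**Example** (Complementarity in $L^p$) Let $1\le p<\infty$. The Kojima function of the complementarity problem with data $a(x)=x$ and $b(x)=2x$ (see Bütikofer 2008, Sect. 3) is

$$F(x,y)=(x-y^+,\,-2x-y^-),\qquad x,y\in L^p(0,1),$$

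where $y^+=\max\{0,y\}$ and $y^-=\min\{0,y\}$. It is a bi-Lipschitz bijection, because $F(x,y)=(f_1,f_2)$ means $y+y^+=-2f_1-f_2$ and $x=f_1+y^+$.

Given $y$ and a set $D$ of positive measure, put $z=y-y\mathbf 1_D$. Then

$$(z+\mathbf 1_D)^++(z-\mathbf 1_D)^+-2z^+=\mathbf 1_D,$$

and all three arguments tend to $y$ as the measure of $D$ tends to zero. So $F$ is nowhere strictly Fréchet differentiable. By Theorem 2, *every scheme has ratio zero only on a meagre set*. By Lemma 1, the points where a multifunction with (1) fulfils (CA) and (CI) form a meagre set too.

The failure of the usual pointwise derivative without a norm gap is known (Hintermüller et al. 2002; Ulbrich 2002). Here no other derivative repairs it.

We next look for a counterpart of Theorem 1. An *explicit linear iteration* has the form $x\mapsto x+B(x)r$, with bounded linear operators $B(x):Y\to X$ independent of $x^*$. Its ratio is

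$$\beta(x^*)=\limsup_{x\to x^*}\frac{\|B(x)r-d\|}{\|d\|}.$$

This includes every Newton method with boundedly invertible operators, but $B(x)$ need not be invertible.

**Theorem 3** (Reflexive spaces) *Let $X$ be separable and reflexive, and let a scheme $G$ satisfy $\rho_G\le q<1$ outside a meagre set. Then there is an explicit linear iteration with*

$$\beta(x^*)\le\frac{\rho_G(x^*)+q}{1-q}\qquad\text{whenever }\rho_G(x^*)<1.$$

*Proof* The space $Y$ is separable, since $V$ is. A Lipschitz map from an open subset of a separable Banach space into a reflexive space is Gâteaux differentiable on a dense set (Benyamini and Lindenstrauss 2000, Chap. 6).

Fix $x\in U$ and rationals $\epsilon_m\in(q,1)$ tending to $q$. Choose generic points of ratio at most $q$ that tend to $x$, and apply Lemma 3 at them with $\epsilon_m$ and $\alpha_m\le1/m$. In the resulting balls choose points $y_m\to h(x)$ at which $g$ has a Gâteaux derivative $B_m$. As $\|B_m\|\le L$, a subsequence converges in the weak operator topology. Its limit defines $B(x)$.

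Now let $\rho_G(x^*)<p<1$, choose $\alpha,\delta$ as in (2) with $\epsilon=p$, and let $0<\|d\|<\delta$. Put $d_m=x^*-g(y_m)$ and $r_m=h(x^*)-y_m$. For large $m$, Lemma 3 with $b=r_m$ gives a step $u\in S_\alpha(g(y_m),x^*)$. It satisfies $\|u-d_m\|\le p\|d_m\|$. Letting $t\downarrow0$ in (12), we also get $\|u-B_mr_m\|\le\epsilon_m\|B_mr_m\|$. As in (6),

$$\|B_mr_m-d_m\|\le\frac{p+\epsilon_m}{1-\epsilon_m}\|d_m\|.$$

Weak lower semicontinuity of the norm yields $\|B(x)r-d\|\le\frac{p+q}{1-q}\|d\|$. □

### 3.2 Equations that need a nonlinear ansatz

A single bad iterate cannot give a counterexample, since every other target has a neighborhood that excludes it. We therefore place an obstruction on a Cantor set. The building block is a slow twist, as in John (1961). Ives and Preiss (2000) construct a bi-Lipschitz bijection of $\ell_2$ whose Gâteaux derivative at one point is a shift, and our first example adapts this idea.

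**Lemma 4** (Twists around a Cantor set) *Let $Z,Y$ be Banach spaces, and let the norm of $Z$ be $C^1$ away from $0$. Let $\{0\}=W_0\subsetneq W_1\subsetneq\cdots$ be finite-dimensional subspaces of $Z$, let $W$ be the closure of their union, and let $T:W\to Y$ be bounded and linear. Let $R_j(t):Z\to Y$, $t\in[0,1]$, be $C^1$ curves of linear operators with*

$$\|R_j(t)\|\le C,\qquad R_j(1)=R_{j+1}(0),\qquad R_j(t)=T\text{ on }W_j\qquad(j\ge0).$$

*For every $\eta\in(0,\frac12]$ there are a nonempty compact $K\subset W$, a dense subset $K_\infty$ of $K$ and a Lipschitz map $f:Z\to Y$ such that:*

(i) *$f=T$ on $K$, and $f$ is $C^1$ off $K$, with $Df(x)$ within $\eta$ of some $R_j(t)$.*

(ii) *For $x^*\in K$ we have $f(x)-f(x^*)-Df(x)(x-x^*)=o(x-x^*)$ as $x\to x^*$, $x\notin K$.*

(iii) *For $a\in K_\infty$ and $\delta>0$, the vectors $(z-a)/\|z-a\|$ with $z\in K$ and $0<\|z-a\|<\delta$ are dense in the unit sphere of $W$.*

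(iv) *If all $R_j(t)$ are surjective isometries, then $f$ is bijective, and $f$ and $f^{-1}$ have Lipschitz rank $(1-\eta)^{-1}$.*

*Proof* Put $\eta_j=2^{-j}\eta$ and $A_j=R_j(0)$. We construct finite sets $K_j\subset W_j$, radii $\delta_j$ and $C^1$ maps $f_j$. The balls $a+\delta_j\mathbb B$, $a\in K_j$, will be disjoint, with union $D_j$, and

$$f_j(x)=Ta+A_j(x-a)\qquad\text{on }a+\delta_j\mathbb B. \tag{13}$$

Start with $K_0=\{0\}$, $\delta_0=1$ and $f_0=A_0$.

Since $\int_0^1dt/t$ diverges, there are $s_j\in(0,\delta_j/2)$ and a $C^1$ function $\theta_j:[0,\infty)\to[0,1]$ with

$$\theta_j=1\text{ on }[0,s_j],\qquad\theta_j=0\text{ on }[\delta_j/2,\infty),\qquad t|\theta_j'(t)|\max_{[0,1]}\|R_j'\|\le\eta_j.$$

Put $f_{j+1}=f_j$ off $D_j$, and

$$f_{j+1}(x)=Ta+R_j\big(\theta_j(\|x-a\|)\big)(x-a)\qquad\text{on }a+\delta_j\mathbb B.$$

This map is $C^1$. On the ball about $a$, its derivative is within $\eta_j$ of $R_j(\theta_j(\|x-a\|))$.

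Let $N_j$ be a finite $2^{-j}$-net in the unit sphere of $W_{j+1}$, and set

$$K_{j+1}=K_j+\tfrac12\eta_js_j\,(N_j\cup\{0\}).$$

Choose $\delta_{j+1}\le\frac12\eta_js_j$ so small that the new balls are disjoint. They lie in the balls $a+\eta_js_j\mathbb B$, $a\in K_j$. Since $A_{j+1}=T$ on $W_{j+1}$, (13) holds for $j+1$.

Let $K=\bigcap D_j$ and $K_\infty=\bigcup K_j$. Then $K$ is compact and $K_\infty$ is dense in it. The $f_j$ have Lipschitz rank $C+\eta$, and $\|f_{j+1}-f_j\|\le2C\delta_j$. So they converge uniformly to a Lipschitz map $f$. We have $f=T$ on $K_\infty$ and $f=f_j$ off $D_j$. This gives (i), and (iii) follows from the choice of the nets.

For (ii), let $x\in D_j\setminus D_{j+1}$ lie in the ball about $a\in K_j$, and put $R=R_j(\theta_j(\|x-a\|))$. Then $\|Df(x)-R\|\le\eta_j$ and

$$f(x)-f(x^*)-R(x-x^*)=(T-R)(a-x^*).$$

Put $i=j$ if $\|x-a\|>s_j$, and $i=j+1$ otherwise. Let $a'\in K_i$ be the centre of the ball of $D_i$ that contains $x^*$. In both cases $R=T$ on $W_i$, which contains $a-a'$. In both cases also $\|x-a'\|>s_i$, whereas $\|x^*-a'\|\le\eta_is_i$. Hence

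$$\|(T-R)(a-x^*)\|\le2C\eta_is_i\le4C\eta_j\|x-x^*\|.$$

Since $x^*$ is interior to every $D_j$, the index $j$ tends to infinity as $x\to x^*$. This proves (ii).

For (iv), both $f_j$ and $f_{j+1}$ map each sphere of radius at most $\delta_j$ about $a\in K_j$ bijectively onto the sphere of the same radius about $Ta$. By induction all $f_j$ are bijective, and $\|f_{j+1}^{-1}-f_j^{-1}\|\le2\delta_j$. Their derivatives are within $\eta$ of surjective isometries, so $f_j$ and $f_j^{-1}$ have Lipschitz rank $(1-\eta)^{-1}$. Now pass to the limit. □

**Theorem 4** (Necessity of a nonlinear ansatz) *For every $L>1$ there are a bijection $h$ of $\ell_2$, with $h$ and $h^{-1}$ of Lipschitz rank $L$, and a single-valued scheme $G$ such that:*

(i) *$G$ fulfils (CA) and (CI) at every point, and each $G(x,\cdot)$ is Lipschitz and surjective.*

(ii) *No linear scheme for $h$ has ratio less than one at every point, and none is feasible at every point.*

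*Proof* Let $W_j=\operatorname{span}\{e_4,\dots,e_{j+3}\}$ and $Te_i=e_{i-1}$ for $i\ge4$. Then $T$ is an isometry, $W$ has codimension three, and $TW$ has codimension two.

Let $Q_j(t)$ be the rotation through the angle $\pi t/2$ in the plane of $e_{j+3}$ and $e_{j+4}$, with $Q_j(1)e_{j+4}=e_{j+3}$. Put $A_0=I$, $R_j(t)=Q_j(t)A_j$ and $A_{j+1}=R_j(1)$. By induction, $A_j=T$ on $W_j$ and $A_je_i=e_i$ for $i\ge j+4$. Also $Q_j(t)$ fixes $TW_j$ pointwise. So Lemma 4 applies, and we take $h=f$ with $(1-\eta)^{-1}\le L$.

(i) For $x\notin K$ put $G(x,u)=Dh(x)u$. For $x\in K$ write $u=w+z$ with $w\in W$ and $z\in W^\perp$, and put

$$G(x,u)=Tw+\|z\|\Big(\cos\frac{\pi z_1}{\|z\|}\,e_1+\sin\frac{\pi z_1}{\|z\|}\,e_2\Big),$$

where the second term is $0$ for $z=0$. This map is positively homogeneous, Lipschitz and surjective, and $\|G(x,u)\|=\|u\|$. So (CI) holds everywhere with $c=1-\eta$.

If $x,x^*\in K$, then $d\in W$ and $r=Td$, so (CA) holds without remainder. If $x^*\in K$ and $x\notin K$, it follows from Lemma 4(ii). Near a point $x^*\notin K$, the map $h$ is $C^1$ and $G$ is its derivative.

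(ii) Suppose that a linear scheme $\mathcal A(x)u$ has one of the two properties. Let $E_i$ be the set of $x^*\in K$ for which there is $\alpha\ge1/i$ such that, whenever $0<\|d\|<1/i$, the set $S_\alpha(x,x^*)$ is nonempty and its elements satisfy $\|u-d\|<\|d\|$. These sets cover $K$. By Baire's theorem, some $E_i$ is dense in a relative neighborhood of a point $a\in K_\infty$. By Lemma 4(iii), the directions of $d=x^*-a$, for $x^*\in E_i$ with $0<\|d\|<1/i$, are dense in the unit sphere of $W$.

Take one such target and a step $u_0$ from $a$, realized by $A\in\mathcal A(a)$. All points of $u_0+\ker A$ are steps as well, so $A$ is injective. Since $\dim W^\perp=3>\operatorname{codim}TW$, there is a nonzero $u\in W^\perp$ with $Au\in TW$. After scaling, $Au=Tw$ with $w\in W$ and $\|w\|=1$.

Now choose such a target with $\big\|d/\|d\|-w\big\|\le1/i$. Since $r=Td$, the vector $\|d\|u$ belongs to $S_{1/i}(a,x^*)$. It is orthogonal to $d$, so its distance from $d$ is at least $\|d\|$. This contradicts $x^*\in E_i$. □

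By Theorem 3, this equation still admits an explicit linear iteration with ratio zero. Outside reflexive spaces even that can fail.

**Theorem 5** (Failure of explicit iterations) *There are a Banach space $X$ with separable dual, a bi-Lipschitz bijection $h$ of $X$ and a single-valued scheme $G$ such that:*

(i) *$G$ fulfils (CA) and (CI) at every point, and each $G(x,\cdot)$ is a homeomorphism of $X$.*

(ii) *No explicit linear iteration has $\beta<\frac12$ at every point.*

*Proof* We use three known facts.

- There is a Banach space $Z$ with an uncomplemented subspace $W$ isomorphic to $C[0,\omega^\omega]$ and with $Z/W$ isomorphic to $c_0$ (Cabello Sánchez et al. 2003, Sect. 4). In particular, $Z^*$ is separable.
- A space with separable dual has an equivalent norm that is $C^1$ away from $0$ (Deville et al. 1993, Chap. II). We give $Z$ such a norm.
- The quotient map $\pi:Z\to Z/W$ has a continuous, positively homogeneous right inverse $\sigma$ that is bounded on the unit ball (the Bartle–Graves theorem; Benyamini and Lindenstrauss 2000, Chap. 1).

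Step functions on successively finer clopen partitions of $[0,\omega^\omega]$ form finite-dimensional subspaces $W_j$, $j\geq1$, with dense union in $W$. They are uniformly isomorphic to spaces $\ell_\infty^m$. The Hahn–Banach theorem thus gives uniformly bounded projections $P_j:Z\to W_j$. Put $P_0=0$, and apply Lemma 4 with $Y=W$, $T=I$ and $R_j(t)=(1-t)P_j+tP_{j+1}$. On $X=Z\times W$, with the sum norm, define

$$h(z,w)=(z,\,w+f(z)).$$

This is a bi-Lipschitz bijection.

(i) The map $Nu=u-\sigma(\pi u)$ takes $Z$ into $W$, and $N(u+w)=Nu+w$ for $w\in W$. Put

$$G\big((z,w),(u,v)\big)=\begin{cases}(u,\,v+Df(z)u),&z\notin K,\\(u,\,v+Nu),&z\in K.\end{cases}$$

Each of these maps is inverted by changing the plus sign to a minus sign, which also gives (CI). Condition (CA) follows from the same three cases as in Theorem 4.

(ii) Suppose that $\beta<\frac12$ everywhere. For $i\ge3$ let $E_i$ be the set of $x^*\in K\times W$ with

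$$\|B(x)r-d\|\le\epsilon_i\|d\|\quad\text{whenever }\|d\|<1/i,\qquad\epsilon_i=\tfrac12-\tfrac1i.$$

These sets are closed and cover $K\times W$. So some $E_i$ contains a relative neighborhood of a point $x=(a,w_0)$ with $a\in K_\infty$. Put $B=B(x)$.

We vary first the second component of $x^*$ and then the first. Using $f=I$ on $K$ and Lemma 4(iii), we obtain for all $w\in W$

$$\|B(0,w)-(0,w)\|\le\epsilon_i\|w\|,\qquad\|B(w,w)-(w,0)\|\le\epsilon_i\|w\|.$$

Let $Qz$ be the second component of $-B(z,0)$. Subtraction gives $\|Qw-w\|\le2\epsilon_i\|w\|$ on $W$. Since $2\epsilon_i<1$, the operator $Q|_W$ is invertible. Then $(Q|_W)^{-1}Q$ is a bounded projection of $Z$ onto $W$, a contradiction. □

## 4 Summary and conclusions

We have compared all positively homogeneous derivatives that serve every right-hand side. In $\mathbb R^n$, if one of them has ratio zero everywhere, then so does the B-differential used by Qi (1993). For linear convergence the possible gain over $\partial_eh$ is limited by the sharp bound (5). In $\ell_2$, a difference of codimensions can make a nonlinear ansatz necessary. In a nonreflexive space, an uncomplemented subspace can rule out superlinear explicit iterations as well.

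The closest earlier result is due to Gfrerer and Outrata (2024), who extend work of Norkin (1980) on scalar functions. They consider a finite-dimensional map with a matrix-valued semismooth derivative on an open set. They prove that the map is semismooth with respect to its generalized Jacobian and strictly differentiable almost everywhere, and that the derivative equals the Jacobian almost everywhere. Corollaries 1 and 2 are modelled on these statements. We assume neither linearity nor an approximation property, however, and Theorem 1 covers positive ratios, where $h$ may be nowhere strictly differentiable.

Davis and Drusvyatskiy (2022) admit nonlinear, multivalued derivatives. They characterize semismoothness when the data are semialgebraic and the derivative is Lipschitz in the direction. The necessity of (CA) for a derivative fixed in advance is studied by Kummer (1992) and by Klatte and Kummer (2002). See Klatte and Kummer (2018) for a later account of linear and nonlinear approximations.

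The number $\frac13$ appears in Griewank et al. (2015) as a sufficient bound for Newton's method on piecewise linear perturbations of the identity. Theorem 1 requires no closeness to a linear map. The same threshold follows from the contraction of an arbitrary scheme.
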